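# Learning Sparse Networks under LQR Feedback without Input Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

Standard guarantees for learning a sparse linear system from one trajectory rely on probing noise added to the input. We study what can be learned without it. The controller is the continuous-time LQR gain of a connected, bounded-degree network of actuated first- or second-order nodes. The cost weights are independent and random, and the couplings are arbitrary within fixed upper and lower bounds. The plant is any sparse system that this gain stabilizes with a fixed margin and whose nonzero entries also lie within fixed bounds. In dimension $n$, we show that $O(\log n)$ samples recover all but an arbitrarily small expected fraction of the plant's equations. The cost of recovering all of them depends on the graph. It is always polynomial in $n$. It is $n^{o(1)}$ if the smallest *fort* of the graph grows with $n$, and $\exp(O(\sqrt{\log n}))$ on rings and tori. For suitable design models, every estimator needs $\exp(\Omega(\sqrt{\log n}))$ samples on rings and $\Omega(n)$ samples on some trees. The upper bounds follow from a dimension-free unique continuation theorem for the Riccati equation.

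## 1 Introduction

A large network that is already in service produces data continuously, but its operator may not be allowed to experiment on it. Fattahi, Matni and Sojoudi [1] removed one kind of experiment, the resetting of the state. They showed that a sparse system can be learned from one closed-loop trajectory of length logarithmic in the dimension. Their result still requires random noise at every actuator and every time step, as well as a mutual incoherence condition. They argue that the input noise is essential.

The obstruction is simple. Under static feedback $u=K_0x$, the data depend on $(A,B)$ only through $A+BK_0$. Sparsity resolves this ambiguity if no combination of a few rows of $K_0$ is close to a sparse vector. For optimal controllers, the known structural results point the other way: the gains decay rapidly with distance in the network [12, 13], so every row is approximately sparse. What is needed is a *lower* bound on the tails of the optimal gain, robust to cancellations between rows and independent of the size of the network.

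**Main contributions:** We prove such a bound for continuous-time LQR designs on bounded-degree networks in which every node is actuated. The class includes the swing equations studied in [1]. The model coefficients are arbitrary within fixed bounds, and only the diagonal cost weights are random. We deduce that, on every large connected graph, most equations of a sparse stabilized plant are learned from $O(\log n)$ samples, without input noise or incoherence. For learning *all* equations we obtain the following trajectory lengths. Sparsity, degrees, coefficient bounds and stability margin are held fixed, and the lower bounds hold for particular first-order design models.

| Graph | Sufficient | Necessary |
|---|---|---|
| connected | $n^{O(1)}$ | $\Omega(n)$ on some trees |
| connected, with $n^{\Omega(1)}$ disjoint forts of bounded size | $n^{O(1)}$ | $n^{\Omega(1)}$ |
| connected, with smallest fort tending to infinity | $n^{o(1)}$ | |
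| $D$-dimensional torus | $e^{O(\sqrt{\log n})}$ | $e^{\Omega((\log n)^{1/(D+1)})}$ |
| ring | $e^{O(\sqrt{\log n})}$ | $e^{\Omega(\sqrt{\log n})}$ |

**Paper organization:** Section 2 describes the plant, the controller and the estimator. Section 3 states the guarantees, relates them to earlier work and gives the lower bounds. Section 4 treats power systems, and Section 5 concludes. All proofs are in the appendix.

**Notation:** We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_\infty$ for the largest magnitude of an entry, and $\|\cdot\|_0$ for the number of nonzero entries. Column $j$ of $M$ is $M_{:,j}$. Adjacency of nodes is written $l\sim i$. Unless stated otherwise, $c,C,\alpha,\gamma$ and their numbered variants are positive constants that depend only on the parameters $k,\Delta,\kappa$ of Assumption 1. The values of $c$ and $C$ may change from line to line. A further dependence is shown by a subscript, as in $C_\theta$.

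## 2 Problem Statement

The unknown plant and its known controller are

$$x(t+1)=Ax(t)+Bu(t)+w(t),\qquad u(t)=K_0x(t),\qquad x(0)=0, \tag{1}$$

where $x(t)\in\mathbb R^n$ and $u(t)\in\mathbb R^m$. This is the model of [1], started from rest and with the input noise removed. Put $\Psi^*=[A\ \ B]^\top$, so that column $j$ of $\Psi^*$ is the equation of state $j$.

The gain $K_0$ comes from a *design model* on an undirected graph $\mathcal G$ with $m$ nodes. All nodes have the same order $d\in\{1,2\}$, and $n=dm$. Node $i$ obeys

$$\dot y_i=\sum_l a_{il}y_l+b_iu_i\quad(d=1),\qquad\qquad \ddot y_i+\beta_i\dot y_i=\sum_l a_{il}y_l+b_iu_i\quad(d=2),$$

where $a_{il}=0$ unless $l=i$ or $l\sim i$. Its state is $y_i$ or $(y_i,\dot y_i)$. We write this model as $\dot x=\bar Ax+\bar Bu$. The design cost is

$$\int_0^\infty (x^\top Qx+u^\top Ru)\,dt=\int_0^\infty\sum_i\big(q_iy_i^2+q_i'\dot y_i^2+r_iu_i^2\big)\,dt,$$

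with $q_i'=0$ when $d=1$. Set $G=\bar BR^{-1}\bar B^\top$. The optimal gain is $K_0=-R^{-1}\bar B^\top P$, where $P\succ0$ is the stabilizing solution of

$$\bar A^\top P+P\bar A-PGP+Q=0. \tag{2}$$

The plant may be the Euler discretization of the design model, but we do not assume this. Its coefficients and its topology may both differ from those used in the design.

Let $X$, $Y$ and $W$ have rows $[x(t)^\top\ u(t)^\top]$, $x(t+1)^\top$ and $w(t)^\top$, for $0\le t<T$. Given a sparsity level $k$ and a bound $\kappa$, we estimate each column by

$$\hat\Psi_{:,j}\in\arg\min_{\|\psi\|_0\le k,\ \|\psi\|_\infty\le\kappa}\ \frac1{2T}\|Y_{:,j}-X\psi\|^2+\lambda\|\psi\|_0. \tag{3}$$

For fixed $k$, enumerating the supports solves (3) in polynomial time. The estimator does not use the graph or the design model.

The matrix $X$ has $n+m$ columns and rank at most $n$, however long the trajectory is. This leads to our question:

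*Does routine operation under $K_0$ reveal the plant, and how long must we observe it?*

## 3 Main Results

The answer involves two properties of the graph. The first comes from the theory of zero forcing [15].

**Definition 1.** A **fort** is a nonempty set $U$ of nodes such that no node outside $U$ has exactly one neighbor in $U$.

Two leaves with a common neighbor form a fort. So does the set of all nodes.

**Definition 2.** The graph has **escape length** $L\ge1$ if, for every nonempty set $U$ of at most $2k$ nodes, some node at distance $L$ from $U$ is joined to $U$ by exactly one shortest path.

**Lemma 1.** *The torus $(\mathbb Z/p\mathbb Z)^D$ has escape length $L$ if $p>4kL$. So does every graph with minimum degree at least two and girth greater than $12kL$.*

**Assumption 1.** For some $k,\Delta,\kappa\ge2$, the following hold.

- **A1 (Design model).** $\mathcal G$ is connected, with degrees at most $\Delta$. We have $|a_{ii}|,|\beta_i|\le\kappa$. The numbers $|b_i|$, $|a_{il}|$ for $l\sim i$, and $q_i'$ when $d=2$, lie in $[1/\kappa,\kappa]$.
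- **A2 (Random weights).** The $2m$ weights $q_i,r_i$ are independent, lie in $[1/\kappa,\kappa]$, and have densities bounded by $\kappa$.
- **A3 (Sparse plant).** Each column of $\Psi^*$ has at most $k$ nonzero entries, whose magnitudes lie in $[1/\kappa,\kappa]$.
- **A4 (Stability and noise).** $\sum_{t\ge0}\|(A+BK_0)^t\|\le\kappa$. Given the weights, the variables $w_j(t)$ are independent and centered, with variance one and sub-Gaussian norm at most $\kappa$.

A column *involves* a node if it has a nonzero entry on one of the node's states or on its input.

**Theorem 1.** *Suppose that Assumption 1 holds and $n\ge C$. For each $\epsilon\in(0,1)$ there is a set $\mathcal B_\epsilon$ of nodes, determined by $K_0$, with the following property. Let $\delta\in(0,1/2)$ and*

$$\lambda=C_0\frac{\log(n/\delta)}{T},\qquad T\ge\frac{C}{\epsilon^2}\log(n/\delta).$$

*Then, for every plant satisfying A3 and A4, with probability at least $1-\delta$ over the noise, every column $j$ that involves no node of $\mathcal B_\epsilon$ satisfies*

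$$\operatorname{supp}\hat\Psi_{:,j}=\operatorname{supp}\Psi^*_{:,j},\qquad \|\hat\Psi_{:,j}-\Psi^*_{:,j}\|_\infty\le\frac C\epsilon\sqrt{\frac{\log(n/\delta)}T}.$$

*Over the random weights, the following hold.*

1. *(Most equations) Each node belongs to $\mathcal B_\epsilon$ with probability at most $C\epsilon^\alpha$.*
2. *(All equations) $\mathcal B_\epsilon$ is empty with probability at least $1-1/n$ in each of these cases:*
   - *(a) $\epsilon=n^{-C}$;*
   - *(b) $\epsilon=n^{-\theta}$ for any given $\theta>0$, provided that every fort has more than $C_\theta$ nodes;*
   - *(c) $\epsilon=e^{-C\sqrt{\log n}}$, provided that $\mathcal G$ has an escape length $L\ge\sqrt{\log n}$.*

Suppose the support of the plant does not depend on the weights. By statement 1, $T\ge C\eta^{-C}\log(n/\delta)$ samples then make the expected fraction of misidentified equations at most $\eta+\delta$. Statement 2 is uniform: one event for the weights covers every admissible plant.

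The set $\mathcal B_\epsilon$ consists of the nodes at which the controller nearly satisfies a sparse linear relation. Let $Z=[I\ \ K_0^\top]^\top$, so that the regressor at time $t$ is $Zx(t)$.

**Definition 3.** The **margin** $\mu_i$ of node $i$ is the minimum of $\|Z^\top\xi\|$ over all $\xi\in\mathbb R^{n+m}$ such that $\|\xi\|_0\le2k$, $\|\xi\|_\infty\le2\kappa$, and some entry of $\xi$ belonging to node $i$ has magnitude at least $1/\kappa$. We set $\mathcal B_\epsilon=\{i:\mu_i\le\epsilon\}$.

The next theorem is the core of the paper. It concerns only the Riccati equation.

**Theorem 2 (Unique continuation).** *Suppose that A1 and A2 hold and $n\ge C$. For every node $i$ and every $\epsilon\in(0,1)$:*

- *(a) $\mathbb P(\mu_i\le\epsilon)\le C\epsilon^\alpha$.*
- *(b) For every $e\ge1$, if every fort has more than $C_e$ nodes, then $\mathbb P(\mu_i\le\epsilon)\le C_e\epsilon^{e}$.*
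- *(c) If $\mathcal G$ has escape length $L$, then $\mathbb P(\mu_i\le\epsilon)\le C\epsilon^{\,c\min\{L,\ \log(1/\epsilon)\}}$.*

The proof does not analyze the entries of $P$, each of which depends on the whole network. A sparse relation corresponds to a sparse vector in the stable subspace of the Hamiltonian matrix. The Hamiltonian energy vanishes on that subspace, so it vanishes on every iterate of the vector. This gives a sequence of *local polynomial* equations. Whenever the iterates reach a new node, a fresh random weight enters the corresponding equation. The iterates can stop spreading only if an eigenvector is trapped on a fort.

**Remark 1.** Some condition like A2 is needed. If $d=1$, $\bar A$ is skew-symmetric and $\bar B=Q=R=I$, then $K_0=-I$ and every margin is zero. Assumption A2 is a smoothed-analysis hypothesis in the sense of [14]. It allows arbitrary nominal weights with a small independent perturbation.

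**Remark 2.** Remark 2 of [1] asserts that the covariance of the regressors on the true support can be nonsingular only in the presence of input noise. In our setting the stationary covariance dominates $ZZ^\top$. Its smallest eigenvalue on any support of size $k$ is therefore at least $\min_i\mu_i^2/k$, which is almost surely positive.

### 3.1 Comparison to prior art

Logarithmic sample complexity for sparse autonomous systems was established in [2, 3]. Applied to (1), such methods can estimate only $A+BK_0$. The analysis of [1] separates $A$ from $B$ through input noise. It allows any stabilizing gain, has explicit dependence on $k$, and uses the cheaper Lasso. Theorem 1 needs neither input noise nor incoherence, but it is restricted to LQR gains and its constants are not explicit.

It is classical that a controller of sufficiently high dynamic order can replace external excitation [4, 5]. Our controller is static, and its spatial range plays that role. Work on dynamic networks gives structural and generic identifiability conditions [6, 7]. These conditions do not bound the number of samples as the network grows.

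The closest conditions appear in adaptive control. Faradonbeh, Tewari and Michailidis [8] obtain logarithmic regret when side information, such as a support constraint, makes the closed loop identifiable. Lee, Rantzer and Matni [9] assume a quantitative excitation bound under the optimal gain. Ziemann and Sandberg [10] and Liu [11] relate the failure of such conditions to square-root regret. These works take informativity of the optimal gain as a hypothesis or as a criterion. Theorem 2 proves it for a class of continuous-time designs, for unknown supports and with constants independent of the dimension. It also complements the upper bounds on spatial decay in [12, 13].

Three devices in our proofs are borrowed from the theory of random operators [16]: averaging over the parameter at one site, the Combes–Thomas conjugation, and the rare-region argument behind Lifshitz tails. The connection between forts and supports of eigenvectors is the usual zero forcing argument.

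### 3.2 Forts and rare regions

The growth of $T$ in statement 2 of Theorem 1 is not a weakness of estimator (3).

**Theorem 3.** *Let $d=1$ and $b_i=1$, let the weights be uniform on $[1,2]$, and let the noise be standard Gaussian. In each case below there is a design model satisfying A1 for which the following holds with probability at least $0.9$ over the weights. There are two plants satisfying A3 and A4, with different supports, such that every estimator returns the wrong support with probability at least $1/3$ on one of them. The estimator may know the design model and the weights.*

1. *$\mathcal G$ is a sufficiently large $D$-dimensional torus, $k=2D+2$, and $T\le\exp\big(c(\log n)^{1/(D+1)}\big)$.*
2. *$\mathcal G$ is connected, has degrees at most $\Delta$, and contains a sufficiently large number $\nu$ of disjoint forts with at most $f\ge2$ nodes each. Moreover, $k=\Delta+2f$ and $T\le c\,\nu^{1/(f-1)}$.*

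*Here $\kappa$ and $c$ depend only on $D$, or only on $\Delta$ and $f$.*

For $D=1$, case 1 matches Theorem 1 up to the constant in the exponent. The worst-case sample complexity on rings is therefore $\exp(\Theta(\sqrt{\log n}))$. The cause is a rare stretch of about $\sqrt{\log n}$ nodes on which the weights make the optimal controller almost decentralized. In the middle of that stretch, the data cannot show whether the actuator is connected to the plant.

With $f=2$, case 2 gives a linear lower bound for any bounded-degree tree with linearly many disjoint pairs of sibling leaves.

## 4 Case Study: Power Systems

The swing equations

$$M_i\ddot\theta_i+D_i\dot\theta_i=u_i-\sum_{l\sim i}B_{il}(\theta_i-\theta_l)$$

form a design model with $d=2$, $a_{il}=B_{il}/M_i$, $a_{ii}=-\sum_{l\sim i}a_{il}$, $\beta_i=D_i/M_i$ and $b_i=1/M_i$. Assumption A1 holds on a connected, bounded-degree grid whenever the inertias, dampings, susceptances and frequency weights lie in a fixed positive range. By Lemma 2 below, the discretized plant $A=I+h\bar A$, $B=h\bar B$ satisfies the stability bound in A4 for a small fixed step $h$. It also satisfies A3 with $k=\Delta+3$. In both cases we enlarge $\kappa$ if necessary.

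Hence, under LQR frequency control with random weights and with disturbances as in A4, $O(\log n)$ samples of routine operation identify the equations of 99% of the generators in expectation. The local rule $u_i=-0.1(\theta_i+\dot\theta_i)$ used in the experiments of [1] is itself a sparse relation, so its margins are zero. Whether probing is needed thus depends on the controller.

## 5 Conclusions

For the networks considered here, LQR feedback with random cost weights makes a sparse plant identifiable without input noise. Most equations are learned from logarithmically many samples. The remaining ones are governed by forts and rare regions, and on rings the worst-case cost of full recovery is $\exp(\Theta(\sqrt{\log n}))$.

Our upper and lower bounds do not match on tori of dimension two or more, and we do not know whether polylogarithmic length suffices on expanders. The proof also does not cover unactuated nodes, or gains from the discrete-time Riccati equation, whose symplectic matrix is not local.

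## A Proof of Theorem 2

Put $s=2k$ and $F=\bar A-GP$. The nonzero entries of the diagonal matrix $G$ are $g_i=b_i^2/r_i$. We use $\omega=(q_i,g_i)_{i\le m}$ as the random parameter. Its coordinates are independent, lie in a fixed compact interval, and have densities at most $C$.

**Lemma 2.** *Under A1 and A2, for every realization of the weights:*

1. *$cI\preceq P\preceq CI$ and $\|e^{tF}\|\le Ce^{-ct}$. For $0<h\le c$, the matrix $I+hF$ contracts the norm $(x^\top Px)^{1/2}$ by a factor $1-ch$.*
2. *The block of $P$ between any two node sets at distance $\rho$ has norm at most $Ce^{-\gamma\rho}$.*

*Proof.* See Appendix D.2. ∎

For a nonempty set $U$ of at most $s$ nodes, let $\mu(U)$ be the minimum of $\|Z^\top\xi\|$ over unit vectors $\xi$ supported on the states and inputs of $U$. We first prove the three bounds for $\mu(U)$, and then pass to $\mu_i$.

### A.1 Local polynomial equations

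Define

$$N=\begin{bmatrix}Q&\bar A^\top\\ \bar A&-G\end{bmatrix},\qquad \Omega=\begin{bmatrix}0&I\\-I&0\end{bmatrix},\qquad H=\Omega N=\begin{bmatrix}\bar A&-G\\-Q&-\bar A^\top\end{bmatrix}.$$

A vector $v=(x,p)\in\mathbb R^{2n}$ has a block of $2d$ coordinates at each node. For integers $t\ge0$, put

$$f_t(v)=(H^tv)^\top N(H^tv).$$

By (2), the subspace $\mathcal S=\{(x,Px)\}$ is $H$-invariant and the quadratic form of $N$ vanishes on it. So every $f_t$ vanishes on $\mathcal S$. Comparing $v$ with its orthogonal projection onto $\mathcal S$ gives

$$|f_t(v)|\le C^{t+1}\,\|v\|\operatorname{dist}(v,\mathcal S). \tag{4}$$

For $\xi=(\xi_x,\xi_u)$ we have $Z^\top\xi=\xi_x-P\bar BR^{-1}\xi_u$. The vector $v=(\bar BR^{-1}\xi_u,\ \xi_x)$ is supported on the same nodes as $\xi$, has comparable norm, and lies within $\|Z^\top\xi\|$ of $\mathcal S$. Therefore

$$\mu(U)\le\epsilon\quad\Longrightarrow\quad\operatorname{dist}(v,\mathcal S)\le C\epsilon\ \text{ for some unit vector }v\text{ supported on }U. \tag{5}$$

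We next describe how $H^tv$ spreads. Let $y_t(i)$ be its coordinate for the state $y_i$. Let $\pi_t(i)$ be its costate coordinate for the actuated state of node $i$. Write $z_t(i)=(y_t(i),\pi_t(i))$.

Put $\chi_i(\sigma)=\sigma$ if $d=1$, and $\chi_i(\sigma)=\sigma^2+\beta_i\sigma$ if $d=2$. With $\mathsf D$ denoting the shift $t\mapsto t+1$, the definition of $H$ gives

$$\begin{aligned}\chi_i(\mathsf D)\,y(i)&=\sum_la_{il}\,y(l)-g_i\pi(i),\\ \chi_i(-\mathsf D)\,\pi(i)&=\sum_la_{li}\,\pi(l)+(q_i-q_i'\mathsf D^2)\,y(i).\end{aligned} \tag{6}$$

For $d=2$, this follows by eliminating the other costate $\varpi(i)$ from

$$\mathsf D\varpi(i)=-q_iy(i)-\sum_la_{li}\pi(l),\qquad \mathsf D\pi(i)=-q_i'\mathsf Dy(i)-\varpi(i)+\beta_i\pi(i).$$

The block of $H^tv$ at node $i$ is in linear bijection with $(z_t(i),\dots,z_{t+d-1}(i))$. This is immediate for $d=1$ and follows from the last identity for $d=2$. The bijection does not depend on $\omega$, and both it and its inverse have norm at most $C$.

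Solving (6) for the highest shift gives

$$z_{t+d}(i)=\sum_{j=0}^{d-1}\Gamma_{ij}\,z_{t+j}(i)+\sum_{l\sim i}\Lambda_{il}\,z_t(l) \tag{7}$$

for certain $2\times2$ matrices $\Gamma_{ij}$, where

$$\Lambda_{il}=\begin{bmatrix}a_{il}&0\\0&-a_{li}\end{bmatrix}\ \ (d=1),\qquad \Lambda_{il}=\begin{bmatrix}a_{il}&0\\-q_i'a_{il}&a_{li}\end{bmatrix}\ \ (d=2).$$

The matrices $\Lambda_{il}$ do not depend on $\omega$, and $\|\Lambda_{il}^{-1}\|\le C$.

The *arrival time* at node $i$ is $\tau(i)=\min\{t:z_t(i)\ne0\}$, which may be infinite.

**Lemma 3.** *If $t<\tau(i)$, then $\partial f_t/\partial q_i=\partial f_t/\partial g_i=0$. If $t=\tau(i)$, then*

$$\frac{\partial f_t}{\partial q_i}=y_t(i)^2,\qquad\frac{\partial f_t}{\partial g_i}=-\pi_t(i)^2.$$

*Proof.* Since $H^\top=-N\Omega$, we have $f_t(v)=(-1)^tv^\top N(\Omega N)^{2t}v$. Differentiating each of the $2t+1$ factors $N$ in a direction $\dot N$ gives

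$$\dot f_t(v)=\sum_{j=0}^{2t}(-1)^{t+j}(H^jv)^\top\dot N(H^{2t-j}v).$$

For the weights at node $i$, a term vanishes unless both $j$ and $2t-j$ are at least $\tau(i)$. No term survives if $t<\tau(i)$, and only $j=t$ survives if $t=\tau(i)$. ∎

### A.2 Trapped eigenvectors

**Lemma 4.** *The set of nodes supporting any complex eigenvector of $H$ is a fort. For Lebesgue-almost every $\omega$, every eigenvector is nonzero at every node.*

*Proof.* For an eigenvector with eigenvalue $\sigma$, we have $z_t(i)=\sigma^t(y(i),\pi(i))$, and (6) holds with $\sigma$ in place of $\mathsf D$. Let $V_y$ and $V_\pi$ be the supports of $y$ and $\pi$. The eigenvector is supported exactly on $V=V_y\cup V_\pi$.

At a node $i\notin V$, equation (6) reads

$$\sum_{l\in V_y}a_{il}y(l)=0,\qquad\sum_{l\in V_\pi}a_{li}\pi(l)=0. \tag{8}$$

This is impossible if $i$ has exactly one neighbor in $V$. Hence $V$ is a fort.

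Now fix $V_y$ and $V_\pi$ such that $V$ is nonempty and is not the whole graph. Put $p=|V_y|+|V_\pi|$. By connectivity, some $i\notin V$ has a neighbor in $V$, so one equation in (8) is a nontrivial linear constraint. The eigenvalue $\sigma$, together with $(y,\pi)$ up to scaling, thus ranges over a complex variety of dimension at most $1+(p-2)$.

By (6), the $p$ weights $(q_i)_{i\in V_y}$ and $(g_i)_{i\in V_\pi}$ are rational functions of these data. They therefore lie in the zero set of a nonzero polynomial, whose real points have measure zero. There are finitely many choices of $V_y$ and $V_\pi$. ∎

**Lemma 5.** *For an integer $J\ge1$, let $m_J=s(\Delta+1)^J$ and $t_J=2dm_J+d-1$. Suppose that no eigenvector of $H$ is supported on at most $m_J$ nodes. Then, for every nonzero $v$ supported on $U$, the Jacobian of $(f_0(v),\dots,f_{t_J}(v))$ with respect to $\omega$ has rank at least $J$.*

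*Proof.* Let $V_t=\{i:\tau(i)\le t\}$. Then $V_{d-1}\subseteq U$, and $H^tv$ is supported on $V_{t+d-1}$. By (7), for $t\ge d$ every node of $V_t\setminus V_{t-1}$ has a neighbor in $V_{t-1}$.

Suppose there are fewer than $J$ distinct arrival times in $[0,t_J]$. Then $|V_{t_J}|\le m_J$. The $2dm_J+1$ vectors $v,Hv,\dots,H^{2dm_J}v$ are supported on $V_{t_J}$, so they are linearly dependent. Their complex span is then $H$-invariant and contains an eigenvector, contrary to the hypothesis.

So there are $J$ nodes with distinct arrival times at most $t_J$. At each of them, choose a weight whose derivative in Lemma 3 is nonzero. Take the $f_t$ indexed by these arrival times. The resulting $J\times J$ submatrix of the Jacobian is triangular with nonzero diagonal. ∎

### A.3 Power-law bounds

We use two results from real algebraic geometry.

- Semialgebraic sets admit quantifier elimination. Moreover, a nonnegative semialgebraic function of $\epsilon$ that tends to zero as $\epsilon\downarrow0$ is $O(\epsilon^\alpha)$ for some $\alpha>0$ [18].
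- Within a fixed cube, the $\rho$-neighborhood of the zero set of a nonzero polynomial has volume $O(\rho)$. The constant depends only on the cube and the degree [19].

**Proposition 1.** *If $n\ge C$, then $\mathbb P(\mu(U)\le\epsilon)\le C\epsilon^\alpha$. If every fort has more than $m_J$ nodes, then $\mathbb P(\mu(U)\le\epsilon)\le C_J\epsilon^{J-2ds}$.*

*Proof.* For $v$ supported on $U$ and $t\le t_J$, the polynomial $f_t$ involves only nodes within distance $t_J$ of $U$. Up to isomorphism, there are finitely many such marked neighborhoods. It suffices to treat one of them, inside one graph that satisfies the hypothesis.

Let $a$ collect the deterministic coefficients in this neighborhood. By A1, it ranges over a compact semialgebraic set. In this proof, $\omega$ denotes only the weights in the neighborhood, and it ranges over a cube. Define

$$\phi(a,\omega)=\min_v\ \max_{t\le t_J}|f_t(v)|,$$

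where the minimum is over unit vectors supported on $U$. This function is continuous and semialgebraic. By (4) and (5), $\mu(U)\le\epsilon$ implies $\phi\le C_J\epsilon$. It remains to bound the volume of $E_{a,\epsilon}=\{\omega:\phi(a,\omega)\le\epsilon\}$, uniformly in $a$.

*First bound.* Take $J=2ds$ and assume $m>m_J$. Fix $a$. By Lemma 4, the hypothesis of Lemma 5 holds outside a null set of weights. Consider a solution $(v,\omega)$ of $f_0=\dots=f_{t_J}=0$ with $\omega$ outside this null set. Near it, all solutions lie in a submanifold of codimension $J$. The sphere containing $v$ has dimension less than $J$, so this submanifold projects to a null set of weights. Countably many such neighborhoods cover these solutions. Hence $E_{a,0}$ is null for every $a$.

Let $\rho(\epsilon)$ be the supremum, over all $a$, of the radii of balls contained in $E_{a,\epsilon}$. Set it to zero if there are none. This function is semialgebraic. It tends to zero, since otherwise compactness and continuity would give a ball inside some $E_{a,0}$. Thus $\rho(\epsilon)\le C\epsilon^\alpha$.

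By quantifier elimination, the boundary of $E_{a,\epsilon}$ lies in the zero set of a nonzero polynomial whose degree is bounded independently of $a$ and $\epsilon$. Every point of $E_{a,\epsilon}$ is within $\rho(\epsilon)$ of this boundary. The volume is therefore at most $C\epsilon^\alpha$.

*Second bound.* By the first part of Lemma 4, Lemma 5 now applies at every $(a,v,\omega)$. By compactness, some $J\times J$ minor of the Jacobian has magnitude at least $c_J$ at each such point.

Fix $a$, $v$ and a choice of minor, and freeze the weights that do not index its columns. This leaves a polynomial map $\mathbb R^J\to\mathbb R^J$ of bounded degree. By Bézout's theorem, each value has at most $C_J$ nondegenerate preimages. By the area formula, the set where the minor is at least $c_J$ and the map takes values in $[-\epsilon,\epsilon]^J$ has volume at most $C_J\epsilon^J$. Integrating over the frozen weights and summing over the minors gives

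$$\operatorname{vol}\Big\{\omega:\max_{t\le t_J}|f_t(v)|\le\epsilon\Big\}\le C_J\epsilon^J.$$

Each $f_t$ is $C_J$-Lipschitz in $v$ on the unit sphere. A union bound over an $\epsilon$-net of size at most $C\epsilon^{-2ds}$ finishes the proof. ∎

### A.4 The bound along an escape path

**Proposition 2.** *If $n\ge C$ and $\mathcal G$ has escape length $L$, then*

$$\mathbb P(\mu(U)\le\epsilon)\le C\epsilon^{\,c\min\{L,\ \log(1/\epsilon)\}}.$$

*Proof.* We may assume that $\min\{L,\log(1/\epsilon)\}$ exceeds a large constant. Otherwise, Proposition 1 gives the claim after $c$ is decreased.

*Step 1: reduction to finitely many vectors.* Use the vectors $z_j(i)$, for $0\le j<d$ and $i\in U$, as coordinates for $v$. There are at most $ds$ of them. If $\mu(U)\le\epsilon$, then (5) gives a vector $v$ with $\max_{j,i}\|z_j(i)\|=1$ and $\operatorname{dist}(v,\mathcal S)\le C\epsilon$.

Consider the $ds$ disjoint intervals $(\eta,\eta^{1/8}]$, where $\eta=\epsilon^{8^{-l}}$ and $0\le l<ds$. None contains $1$, so one of them contains none of the norms $\|z_j(i)\|$. For that $\eta$, replace by zero every $z_j(i)$ of norm at most $\eta$, and round the others to the grid $\eta\mathbb Z^2$.

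The resulting vector $v'$ is nonzero and belongs to a deterministic set of size at most $(C/\eta)^{2ds}$. Each of its nonzero coordinates $z_j(i)$ has norm at least $\eta^{1/8}/2$. By (4),

$$|f_t(v')|\le C^{t+1}\eta\qquad\text{for all }t. \tag{9}$$

*Step 2: exact propagation.* Fix such a vector $v'$, and let $U'$ be the set of nodes supporting it. Let $i_0\in U',i_1,\dots,i_L$ be the path given by Definition 2. Every neighbor of $i_r$ other than $i_{r-1}$ is at distance at least $r$ from $U'$. Let $j<d$ be the first index with $z_j(i_0)\ne0$, and put $\tau_r=dr+j$.

By (7), $z_t(i)=0$ whenever $t<d\cdot\operatorname{dist}(i,U')$. The neighbors of $i_r$ other than $i_{r-1}$ therefore vanish up to time $\tau_r-d$. Induction on $r$ now shows, for every $\omega$, that

$$\tau(i_r)=\tau_r,\qquad z_{\tau_r}(i_r)=\Lambda_{i_ri_{r-1}}\cdots\Lambda_{i_1i_0}\,z_j(i_0).$$

This vector does not depend on $\omega$, and for $r\ge1$ its norm is at least $c^r\eta^{1/8}$.

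*Step 3: one fresh weight per equation.* By Lemma 3, $f_{\tau_r}(v')$ does not depend on the weights at $i_{r+1},\dots,i_L$. It is affine in one of $q_{i_r},g_{i_r}$, with a deterministic slope of magnitude at least $c^r\eta^{1/4}$. Conditionally on all other weights, (9) thus holds at $t=\tau_r$ with probability at most $C_1^r\eta^{3/4}$, where $C_1\ge2$.

Let $L'=\min\{L,\lfloor\log(1/\eta)/(4\log C_1)\rfloor\}$. Integrate out the weights at $i_{L'},i_{L'-1},\dots,i_1$, in this order. The probability of (9) is at most

$$\prod_{r=1}^{L'}C_1^r\eta^{3/4}\le\eta^{L'/2}.$$

Since $L'$ is large, the union bound over $v'$ gives $(C/\eta)^{2ds}\eta^{L'/2}\le\eta^{L'/4}$. Finally, sum over the $ds$ values of $\eta$, each of which satisfies $\log(1/\eta)\ge8^{-ds}\log(1/\epsilon)$. ∎

### A.5 From sets to nodes

*Proof of Theorem 2.* Propositions 1 and 2 give bounds of the form

$$\mathbb P(\mu(U)\le\epsilon)\le C'\epsilon^{E(\epsilon)}.$$

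The exponent $E(\epsilon)$ is $\alpha$, or $J-2ds\ge1$, or $c\min\{L,\log(1/\epsilon)\}$. In each case it does not decrease as $\epsilon$ decreases, and it is at least a constant $c_2$ when $\log(1/\epsilon)\ge1$.

For $\rho\ge1$, at most $\exp(C_2\rho)$ sets $U$ lie within distance $\rho$ of $i$. Fix $\Theta\ge\max\{1,2C_2/c_2\}$. For $t\ge1$, put $\rho_j=C_3^jt$ for $0\le j\le s$, where $C_3>1$ is chosen below. By a union bound, outside an event of probability at most

$$sC'\exp\big(-\tfrac12\,t\,E(\exp(-t))\big), \tag{10}$$

we have $\mu(U)>\exp(-\Theta\rho_j)$ for every $j<s$ and every $U$ within distance $\rho_j$ of $i$.

Let $\xi$ be admissible in Definition 3. It involves $i$ and at most $s-1$ other nodes. So, for some $j<s$, it involves no node whose distance from $i$ lies in $(\rho_j,\rho_{j+1}]$. Split $\xi=\xi^{\rm in}+\xi^{\rm out}$ across this gap. Let $\Pi$ be the projection onto the states within distance $(\rho_j+\rho_{j+1})/2$ of $i$.

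By Lemma 2, both $(I-\Pi)Z^\top\xi^{\rm in}$ and $\Pi Z^\top\xi^{\rm out}$ have norm at most $C\exp(-\gamma(C_3-1)\rho_j/2)$. Since $\|\xi^{\rm in}\|\ge1/\kappa$,

$$\|Z^\top\xi\|\ge\|\Pi Z^\top\xi\|\ge\frac{\exp(-\Theta\rho_j)}{\kappa}-C\exp\Big(-\frac{\gamma(C_3-1)\rho_j}2\Big)\ge\frac{\exp(-\Theta\rho_j)}{2\kappa}$$

for a large enough constant $C_3$. Hence $\mu_i>\exp(-C_4t)$, where $C_4$ does not depend on $J$ or $L$.

Take $t=\log(1/\epsilon)/C_4$ in (10). The range $t<1$ is absorbed into the prefactor. This proves (a) and (c). Choosing $J$ with $J-2ds\ge2C_4e$ proves (b). ∎

## B Proof of Theorem 1

**Lemma 6.** *Assume A4, and let $\zeta=C_5\sqrt{\log(n/\delta)/T}$ for a large enough constant $C_5$. If $\zeta\le1/(8k)$, then with probability at least $1-\delta$,*

$$\frac1T\|X\xi\|^2\ge\frac14\|Z^\top\xi\|^2,\qquad \frac1T\big|W_{:,j}^\top X\xi\big|\le\sqrt{2k}\,\zeta\,\|Z^\top\xi\|$$

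*for all $j$ and all $\xi$ with $\|\xi\|_0\le2k$.*

*Proof.* See Appendix D.3. ∎

*Proof of Theorem 1.* Take $\lambda=5k\zeta^2$ and work on the event of Lemma 6. Put $\xi=\hat\Psi_{:,j}-\Psi^*_{:,j}$ and $\varrho=\|Z^\top\xi\|$. The true column is feasible in (3), so

$$\frac{\varrho^2}8-\sqrt{2k}\,\zeta\varrho+\lambda\big(\|\hat\Psi_{:,j}\|_0-\|\Psi^*_{:,j}\|_0\big)\le0.$$

The first two terms sum to at least $-4k\zeta^2>-\lambda$. Hence $\|\hat\Psi_{:,j}\|_0\le\|\Psi^*_{:,j}\|_0$. The last term is at least $-k\lambda$, so $\varrho\le C\zeta$. The lower bound on $T$ makes this at most $\epsilon$.

Suppose column $j$ involves no node of $\mathcal B_\epsilon$. If the estimate missed a true entry belonging to node $i$, then $\xi$ would be admissible in Definition 3 for that node. This would give $\varrho\ge\mu_i>\epsilon$, a contradiction. So the estimated support contains the true one, and the two are equal by the count above.

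If $\xi\neq0$, then $\xi/\|\xi\|_\infty$ is admissible for some node involved in column $j$. Therefore $\|\xi\|_\infty\le\varrho/\epsilon\le C\zeta/\epsilon$, which is the error bound.

Statement 1 is Theorem 2(a). In the three cases of statement 2, the corresponding parts of Theorem 2 give $\mathbb P(\mu_i\le\epsilon)\le n^{-2}$. In case (b), use the exponent $e=\max\{1,3/\theta\}$, and note that $n>C_\theta$ because the whole graph is a fort. A union bound over the nodes finishes the proof. ∎

## C Proof of Theorem 3

Here $\bar B=I$, $g_i=1/r_i$ and $K_0=-GP$. The first plant is $A=I+h\bar A$, $B=hI$, with $h$ a small constant as in Lemma 2.

In each case we construct a second plant with a different support, whose closed-loop matrix differs from $I+hF$ in one row, by a vector of norm at most $Ch\epsilon$. For small $\epsilon$, both closed loops contract the norm in Lemma 2, so both plants satisfy A4 with a fixed $\kappa$. The state covariances are bounded, so the Kullback–Leibler divergence between the two trajectory laws is at most $CT\epsilon^2$. If $T\le c\epsilon^{-2}$, Pinsker's inequality bounds their total variation distance by $1/3$. Every estimator then errs with probability at least $1/3$ on one of the plants.

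To compare weights, let $\tilde P$ solve (2) with $(\tilde Q,\tilde G)$ in place of $(Q,G)$, and put $\tilde F=\bar A-\tilde G\tilde P$. Subtracting the two Riccati equations gives

$$F^\top(P-\tilde P)+(P-\tilde P)\tilde F=-(Q-\tilde Q)+P(G-\tilde G)\tilde P.$$

Hence

$$P-\tilde P=\int_0^\infty e^{tF^\top}\big[(Q-\tilde Q)-P(G-\tilde G)\tilde P\big]e^{t\tilde F}\,dt. \tag{11}$$

*Case 1.* Let $\bar A$ be skew-symmetric, with entries $\pm1$ on the edges. For $\tilde Q=\tilde G=I$, we have $\tilde P=I$ and $\tilde F=\bar A-I$.

Fix a node $j$, with coordinate vector $\mathbf e_j$, and let $E=\operatorname{diag}(e^{\gamma\operatorname{dist}(\cdot,j)})$. For small $\gamma$, we have $\|E\bar AE^{-1}-\bar A\|\le1/2$, and thus $\|Ee^{t\tilde F}\mathbf e_j\|\le e^{-t/2}$.

Put $\rho=\lceil\gamma^{-1}\log(1/\epsilon)\rceil$. Suppose that all weights within distance $\rho$ of $j$ lie in $[1,1+\epsilon]$. Then $(Q-I)E^{-1}$ and $(G-I)E^{-1}$ have norm at most $\epsilon$. By (11), $\|(P-I)\mathbf e_j\|\le C\epsilon$, and so

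$$\|\mathbf e_j^\top K_0+\mathbf e_j^\top\|\le C\epsilon.$$

The second plant is obtained by setting $B_{jj}=0$ and $A_{jj}=1-h$. Both plants satisfy A3.

The condition on the weights has probability at least $\epsilon^{2(2\rho+1)^D}$. For $\epsilon=\exp(-c(\log n)^{1/(D+1)})$ with $c$ small and $n$ large, this is at least $n^{-1/2}$. The torus contains at least $cn/\rho^D$ disjoint balls of radius $\rho$. By independence, one of them satisfies the condition with probability tending to one.

*Case 2.* Each fort is adjacent to at most $f\Delta$ of the others, so we can select $c\nu$ pairwise nonadjacent forts. By connectivity, each has at least two nodes. Define a symmetric matrix $\bar A$ as follows.

- If a node outside a selected fort $U$ has $p\ge2$ neighbors in $U$, give those edges the coefficients $1,\dots,1,-(p-1)$.
- Give every other edge the coefficient $1$.
- For $i$ in a selected fort $U$, set $a_{ii}=-\sum_{l\in U\setminus\{i\}}a_{il}$. Set the other diagonal entries to zero.

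Then $\bar A\mathbf 1_U=0$ for every selected fort $U$.

Fix $j\in U$. Suppose that $|q_i-q_j|\le\epsilon$ and $|r_i-r_j|\le\epsilon$ for all $i\in U$. Obtain $(\tilde Q,\tilde G)$ by giving every node of $U$ the weights of node $j$. The vector $(\mathbf 1_U,\sqrt{q_j/g_j}\,\mathbf 1_U)$ is an eigenvector of the corresponding Hamiltonian matrix, with eigenvalue $-\vartheta$, where $\vartheta=\sqrt{q_jg_j}$. It lies in the stable subspace, so $\tilde P\mathbf 1_U=\sqrt{q_j/g_j}\,\mathbf 1_U$. By (11), $\|P-\tilde P\|\le C\epsilon$. Therefore

$$\|\mathbf 1_U^\top K_0+\vartheta\mathbf 1_U^\top\|\le C\epsilon.$$

The second plant is obtained by adding $h\vartheta\mathbf 1_U^\top$ to row $j$ of $A$ and $h\mathbf 1_U^\top$ to row $j$ of $B$. This changes the support of $B$. Both plants satisfy A3, because $\vartheta\in[2^{-1/2},2^{1/2}]$ and the off-diagonal coefficients inside $U$ are nonnegative.

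For $\epsilon\le1/2$, the selected forts satisfy the condition independently, each with probability at least $\epsilon^{2(f-1)}$. For $\epsilon=C\nu^{-1/(2f-2)}$, at least one does so with probability at least $0.9$. ∎

## D Proof of Auxiliary Lemmas

### D.1 Proof of Lemma 1

On the torus, project $U$ onto the first coordinate. Two cyclically consecutive projected values are more than $2L$ apart. Start at a node of $U$ whose first coordinate begins this gap, and take $L$ straight steps into the gap. Every other path from $U$ to the endpoint is longer.

In the second case, consider the subgraph induced by the nodes within distance $L$ of $U$. It is covered by at most $2k$ balls of radius $L$, so a shortest path in it has at most $2k(2L+1)$ nodes. If it contained a cycle, it would contain one of length at most $4k(2L+1)\le12kL$. It is therefore a forest.

In one component, take the smallest subtree that contains the component's nodes of $U$. Start at a leaf of this subtree, or at its only node. Since the degrees are at least two, we can leave the subtree and walk $L$ steps without backtracking. Every path of length at most $L$ from $U$ to the endpoint lies in the forest, so it coincides with this walk. ∎

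### D.2 Proof of Lemma 2

Every node is actuated. A feedback of norm at most $C$ can thus cancel the couplings and impose $\dot y_i=-y_i$, or $\ddot y_i=-2\dot y_i-y_i$. Its cost is at most $C\|x\|^2$ from the initial state $x$. Hence $P\preceq CI$ and $\|F\|\le C$.

Equation (2) gives

$$F^\top P+PF=-Q-PGP\preceq-cI.$$

Evaluating this on a unit eigenvector of $P$ shows that $P\succeq cI$. The same inequality then gives the bound on $e^{tF}$. It also gives

$$(I+hF)^\top P(I+hF)\preceq P-(ch-Ch^2)I,$$

which proves part 1.

For part 2, let $V$ be one of the two node sets. Let $E_\gamma$ be the diagonal matrix equal to $e^{\gamma\operatorname{dist}(i,V)}$ on the states of node $i$. It commutes with $Q$ and $G$. For $\gamma\le1$, conjugation by $E_\gamma$ changes $\bar A$ and $\bar A^\top$ by at most $C\gamma$ in norm.

Put $S_\gamma=E_\gamma PE_\gamma^{-1}-P$. Conjugating (2) and subtracting the original equation gives

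$$\|F^\top S_\gamma+S_\gamma F\|\le C\big(\gamma+\|S_\gamma\|^2\big).$$

By part 1, the map $S\mapsto F^\top S+SF$ has an inverse of norm at most $C$. Thus $\|S_\gamma\|\le C_6(\gamma+\|S_\gamma\|^2)$, with $C_6\ge1$. For $\gamma<1/(4C_6^2)$, this excludes the value $\|S_\gamma\|=1/(2C_6)$. Since $S_\gamma$ is continuous in $\gamma$ and $S_0=0$, its norm stays below that value.

So $\|E_\gamma PE_\gamma^{-1}\|\le C$ for a fixed $\gamma>0$. Restricting to the columns in $V$ and the rows at distance at least $\rho$ from $V$ proves the claim. ∎

### D.3 Proof of Lemma 6

As in [1], we use the Hanson–Wright inequality [17]. If $\mathbf w$ has independent centered entries with sub-Gaussian norm at most $\kappa$, then for every square matrix $M$,

$$\mathbb P\big(|\mathbf w^\top M\mathbf w-\mathbb E\,\mathbf w^\top M\mathbf w|>r\big)\le2\exp\Big(-c\min\Big\{\frac{r^2}{\|M\|_F^2},\frac r{\|M\|}\Big\}\Big).$$

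Let $\mathbf w$ collect the noise. For a unit vector $a\in\mathbb R^n$, the linear map $\mathbf w\mapsto(a^\top x(t))_{t<T}$ has rank at most $T$. By A4, its norm is at most $\kappa$. So, for unit vectors $a$ and $a'$, the sums

$$\sum_{t<T}\big(a^\top x(t)\big)\big(a'^\top x(t)\big)\qquad\text{and}\qquad\sum_{t<T}\big(a^\top x(t)\big)w_j(t)$$

are quadratic forms with $\|M\|\le C$ and $\|M\|_F^2\le CT$. Each is within $T\zeta$ of its mean, except with probability at most $2\exp(-cT\zeta^2)$. The second sum has mean zero.

For every set $S$ of $2k$ coordinates, choose an orthonormal basis of $\{Z^\top\xi:\operatorname{supp}\xi\subseteq S\}$. Apply the bounds above to all pairs of vectors in each basis and to all $j$. There are at most $Cn^{2k+1}$ events, so they hold simultaneously with probability at least $1-\delta$ when $C_5$ is large.

For $t\ge1$ we have $\mathbb E\,x(t)x(t)^\top\succeq I$. On each of these subspaces, the empirical state covariance is therefore at least

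$$\Big(\frac{T-1}T-2k\zeta\Big)I\succeq\frac14I.$$

The projection of $T^{-1}\sum_tx(t)w_j(t)$ onto the subspace has norm at most $\sqrt{2k}\,\zeta$. Entry $t$ of $X\xi$ equals $x(t)^\top Z^\top\xi$, so both inequalities follow. ∎
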